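# Strong Spatial Mixing for Planar Markov Random Fields with a Unique Phase

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary Markov random fields on $\mathbb Z^2$ are studied for a general state space and an arbitrary bounded potential of finite range. We prove that if the stationary Gibbs measure is unique and its correlations decay exponentially, then the Dobrushin–Shlosman mixing condition holds on all rectangles and for all boundary conditions. So a planar model can leave the Dobrushin–Shlosman regime only through coexistence of phases or through the loss of exponential decay. No monotonicity, symmetry or smallness is assumed, and the uniqueness hypothesis carries no rate. We also show that an exponentially mixing phase is isolated from all other phases. Finally, we prove that the strong mixing condition of nonparametric spatial statistics is equivalent to the Dobrushin–Shlosman condition for these fields. All three statements fail on $\mathbb Z^3$.

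**Keywords:** Complete analyticity; Decay of correlations; Gibbs measures; Markov random fields; Phase transitions; Strong spatial mixing

**MSC 2020:** Primary: 60G60; 82B20; Secondary: 62M40; 60K35; 82B26

&nbsp;

This article asks what the mixing of a single Markov random field reveals about the model which generates it. Asymptotic theory for spatial data usually rests on Rosenblatt's strong mixing coefficients. Many authors let these depend on the sizes of the index sets, see, e.g., Tran (1990). Krebs (2016) requires exponential decay uniformly over all index sets and derives rates for wavelet density estimators. He illustrates them with Markov random fields, simulated with the concliques of Kaiser et al. (2012). This raises the question of which Markov random fields satisfy such conditions.

Statistical mechanics uses the name strong spatial mixing for a different property, which goes back to Dobrushin and Shlosman (1985). It bounds the influence of a boundary site under *every* boundary condition. For finite state spaces it leads to analyticity of the pressure, logarithmic Sobolev inequalities and fast convergence of Gibbs samplers, see Olivieri and Picco (1990), Martinelli and Olivieri (1994) and Caputo and Parisi (2021). Rosenblatt's coefficients only control *typical* boundary conditions. They leave room for an exceptional set of exponentially small probability, and in a planar square a single boundary condition can be far less likely than that.

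The closest earlier result is due to Martinelli, Olivieri and Schonmann (1994), who show that weak mixing implies strong mixing on squares in two dimensions. Ott (2025) gives another approach. Weak mixing, however, is already an exponential estimate for all boundary conditions. Alexander (1998) derives it from the decay of connectivities in planar random-cluster models, using their special structure. In the opposite direction, Peyre (2010) obtains mixing between arbitrary index sets for the completely analytic Ising model. Bradley (1993) shows that for stationary fields and arbitrary index sets, strong mixing and $\rho$-mixing are equivalent.

In the present article we pass from typical to arbitrary boundary conditions for every bounded planar potential of finite range. Some further hypothesis is necessary, because the low temperature Ising phases mix exponentially on finite sets, cf. Burton and Steif (1995). We show that the presence of a second stationary Gibbs measure is the only obstruction.

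Section 1 fixes the notation. Section 2 states the results and Section 3 gives examples. The proofs are in Section 4. Appendix A collects exponential and variance inequalities, and Appendix B contains counterexamples in three dimensions.

## 1 Notation and Definitions

We first describe the model and then the two kinds of mixing conditions.

Let $(S,\lambda)$ be a standard Borel probability space and $\Omega=S^{\mathbb Z^2}$. Write $\mathcal F(I)$ for the $\sigma$-algebra generated by the coordinates in $I$. A function is *local* if it is $\mathcal F(I)$-measurable for a finite set $I$, its support. The translate of $g$ by $x$ is $g_x$. We set
$$\|\nu-\nu'\|_\Delta=\sup_{E\in\mathcal F(\Delta)}|\nu(E)-\nu'(E)|.$$
Distances refer to the maximum norm. Put $\Delta^k=\{x:\operatorname{dist}(x,\Delta)\le k\}$ and $B(x,k)=\{x\}^k$. A rectangle is a product of two finite integer intervals, and its sides are their cardinalities.

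**Definition 1.1.** A *potential* is a translation invariant family $\Phi=(\Phi_A)$ of bounded $\mathcal F(A)$-measurable functions, indexed by the sets $A\subset\mathbb Z^2$ of diameter at most $r$, where $r\ge1$. For finite $\Lambda$ and $\tau\in\Omega$, the probability measure $\mu_\Lambda^\tau$ keeps $\tau$ outside $\Lambda$. Inside $\Lambda$ it has a $\lambda^\Lambda$-density proportional to $\exp(-\sum_{A\cap\Lambda\ne\emptyset}\Phi_A)$.

Write $P_\Lambda g(\tau)=\mu_\Lambda^\tau(g)$ and $P_x=P_{\{x\}}$. A probability measure $\nu$ is *in equilibrium in* $\Lambda$ if $\nu P_\Lambda=\nu$. It is a *Gibbs measure* if this holds for all finite $\Lambda$. A *phase* is a stationary and ergodic Gibbs measure.

Let $\partial\Lambda=\Lambda^r\setminus\Lambda$ and $\kappa=1+4\sum_{A\ni0}\|\Phi_A\|_\infty$. The definition gives
$$P_\Lambda P_\Delta=P_\Delta P_\Lambda=P_\Lambda\ \text{ if }\Delta\subseteq\Lambda,\qquad P_{\Lambda\cup\Lambda'}=P_\Lambda P_{\Lambda'}\ \text{ if }\operatorname{dist}(\Lambda,\Lambda')>r. \tag{1.1}$$
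Moreover, on $\mathcal F(\Lambda)$,
$$\mu_\Lambda^\tau\le e^{\kappa m}\mu_\Lambda^{\tau'}\quad\text{if $\tau,\tau'$ differ at $m$ sites of }\partial\Lambda, \tag{1.2}$$
$$e^{-\kappa|\Lambda|}\lambda^\Lambda\le\mu_\Lambda^\tau\le e^{\kappa|\Lambda|}\lambda^\Lambda. \tag{1.3}$$
Equilibrium in $\Lambda$ passes to subsets of $\Lambda$. It is preserved by conditioning on coordinates outside $\Lambda$.

We use the following facts from Georgii (2011, Chapters 4, 5 and 14). The set $\mathcal G$ of stationary Gibbs measures is nonempty. It is compact for convergence on bounded local functions, and each of its elements is a mixture of phases.

Our hypothesis on a Gibbs measure $\mu$ is exponential decay of correlations with a polynomial dependence on the sizes of the sets.

**Condition 1.2.** There are $c_0,c_1,c_2>0$ such that for all finite $I,J$ and all $E\in\mathcal F(I)$, $E'\in\mathcal F(J)$,
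$$|\mu(E\cap E')-\mu(E)\mu(E')|\le c_0(|I||J|)^{c_2}e^{-c_1\operatorname{dist}(I,J)}.$$

Four times this bound then holds for the covariance of functions which are supported in $I$ and $J$ and bounded by one.

The unrestricted coefficient $\alpha(k)$ is the supremum of the left-hand side over all $I,J$ with $\operatorname{dist}(I,J)\ge k$. It never exceeds $1/4$. The coefficient $\rho(k)\ge\alpha(k)$ is the corresponding supremum of correlations of square integrable functions. Finite sets and bounded functions suffice in both suprema. A stationary $\mu$ is called *mixing* if $\operatorname{Cov}_\mu(f,g_x)\to0$ as $|x|\to\infty$ for all bounded local $f,g$.

**Definition 1.3.** The potential is *Dobrushin–Shlosman mixing* if there are $C,c>0$ such that
$$\|\mu_R^\tau-\mu_R^{\tau'}\|_\Delta\le Ce^{-c\operatorname{dist}(y,\Delta)} \tag{1.4}$$
for all rectangles $R$, all $\Delta\subseteq R$ and all $\tau,\tau'$ which differ only at a site $y\notin R$.

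## 2 From typical to arbitrary boundary conditions

We begin with the main result.

**Theorem 2.1 (Characterization of Dobrushin–Shlosman mixing).** *For a potential on $\mathbb Z^2$ the following are equivalent.*

1. *There is only one phase, and it satisfies Condition 1.2.*
2. *The potential is Dobrushin–Shlosman mixing.*

*In this case there is only one Gibbs measure, stationary or not, and its coefficients $\rho(k)$ decay exponentially. Moreover, both properties persist under all perturbations of $\Phi$ which have range $r$ and are sufficiently small in the uniform norm.*

The new implication is $1\Rightarrow2$. Weak mixing implies statement 1, so the theorem contains the passage from weak to strong mixing of Martinelli et al. (1994). Its only quantitative hypothesis concerns the law of the observed field.

The next result does not require uniqueness. It says that other phases cannot approach an exponentially mixing one.

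**Theorem 2.2 (Isolation).** *Let $\mu$ be a phase which satisfies Condition 1.2. Then there is a bounded local function $G\ge0$ such that $\mu(G)\le1$, while $\nu(G)\ge4$ for every phase $\nu\neq\mu$.*

Together, the two theorems identify the fields which are strongly mixing over arbitrary index sets.

**Theorem 2.3 (The unrestricted mixing coefficient).** *Let $\mu$ be a stationary and mixing Gibbs measure. If the potential is Dobrushin–Shlosman mixing, then $\alpha(k)$ decays exponentially. Otherwise $\alpha(k)=1/4$ for every $k\ge1$.*

*In particular, a stationary Gibbs measure satisfies $\alpha(k)\to0$ if and only if its potential is Dobrushin–Shlosman mixing.*

There is also a consequence for exact simulation. A field $Z$ is a *finitary factor* of an i.i.d. field $\xi$ if it is a translation equivariant function of $\xi$ and has a finite coding radius $\varrho$. This means that $\xi|_{B(0,k)}$ determines whether $\varrho\le k$, and determines $Z(0)$ on this event.

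**Corollary 2.4 (Finitary codings).** *If a Gibbs measure is the law of a finitary factor of an i.i.d. field whose coding radius has an exponential tail, then the potential is Dobrushin–Shlosman mixing.*

For finite $S$ and nearest-neighbor potentials, this is the converse of the planar coding theorem of Spinka (2020).

We sketch the proof of Theorem 2.1. Under uniqueness, most small blocks in a square of side $L$ see a typical environment, whatever the boundary condition. Resampling blocks of finitely many sizes then gives a coupling with $\mu$ which has at most $\varepsilon L$ disagreements on some ring. These cost a factor $e^{\kappa\varepsilon L}$, and the decay $e^{-cL}$ absorbs it. This step needs the boundary of a square to grow only linearly. A second multiscale argument lets two configurations agree across an entire cut, and this yields (1.4).

The constants are not explicit. We do not know whether the exponential rate in Condition 1.2 can be weakened.

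## 3 Examples

Firstly, consider the Ising model without external field. For $\beta<\beta_c$ it is Dobrushin–Shlosman mixing, see Martinelli et al. (1994). At $\beta_c$ the phase is unique but correlations decay polynomially. For large $\beta$ the plus phase satisfies Condition 1.2 by a Peierls argument, but it is not the only phase. So neither hypothesis in statement 1 of Theorem 2.1 can be removed. By Theorem 2.3, the plus phase has $\alpha(k)=1/4$ for all $k$ and all $\beta\ge\beta_c$.

Secondly, let $S=[0,1]^d$ with Lebesgue measure. By (1.3), single observations and pairs of distinct observations have bounded, compactly supported densities. The density requirements in Condition 1.4 of Krebs (2016) are therefore met. By Theorem 2.3, a stationary field satisfies his mixing requirement exactly when (1.4) holds.

Finally, the Gaussian autoregressions simulated in that article have unbounded potentials and are not covered. Boundedness cannot simply be dropped. Let $H$ be the adjacency operator and let the neighbor weight satisfy $0<|\eta|<1/4$. The stationary Gaussian field mixes exponentially. Yet adding an exponentially growing solution of $m=\eta Hm$ to it gives another Gibbs measure.

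## 4 Proofs of the theorems in Section 2

The letters $C,c$ denote positive constants whose values may change. In Lemmas 4.1 and 4.2 and Proposition 4.3, $\mu$ is a phase satisfying Condition 1.2. We put $a=\min(1,c_1/4)$.

The first lemma makes the decay of correlations stable under changes of a few boundary values.

**Lemma 4.1.** *The following holds for all large $s$. Let $\Delta$ be a rectangle with sides at most $s^3$, let $g:\Omega\to[0,1]$ be $\mathcal F(\Delta)$-measurable, and let $D\supseteq\Delta^s$ be finite. Then there is a function $u\ge0$ with*
$$(P_Dg-\mu(g))^2\le u,\qquad \mu(u)\le e^{-3as},$$
*and $u(\sigma)\le e^{\kappa m}u(\sigma')$ whenever $\sigma,\sigma'$ differ at $m$ sites of $\partial D$.*

*Proof.* The function $M=P_{\Delta^{s-r}}g-\mu(g)$ is bounded by one and supported in $\partial(\Delta^{s-r})\subseteq D$. Condition 1.2 gives
$$\mu(M^2)=\operatorname{Cov}_\mu(g,M)\le Cs^Ce^{-c_1s}\le e^{-3as}.$$
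Take $u=P_D(M^2)$. The first property is Jensen's inequality, the second follows from $\mu(u)=\mu(M^2)$, and the third is (1.2). ∎

For an odd integer $K$ and a square $Q$ of side $K\ell$, let $Q^\circ$ be its central square of side $\ell$. Let $Q^-$ be the square with $(Q^-)^r=Q$, and set
$$g_Q(\sigma)=\|\mu^\sigma_{Q^-}-\mu\|_{Q^\circ}.$$

**Lemma 4.2.** *There is an odd $K\ge3$ such that $\mu(g_Q)\le e^{-\ell}$ for all large $\ell$.*

*Proof.* Let $f(\xi\mid\sigma)$ and $f(\xi)$ be the densities of $\mu^\sigma_{Q^\circ}$ and $\mu$ on $Q^\circ$. Put $h_\xi=f(\xi\mid\cdot)/f(\xi)$. This function is supported in $\partial Q^\circ$ and has $\mu$-mean one. It is at most $e^{\kappa|\partial Q^\circ|}$ by (1.2). By (1.1),
$$g_Q=\tfrac12\int|P_{Q^-}h_\xi-1|\,f(\xi)\,\lambda^{Q^\circ}(d\xi).$$
Now $\mu(|P_{Q^-}h_\xi-1|)$ is the covariance of $h_\xi$ with $\operatorname{sgn}(P_{Q^-}h_\xi-1)$, which is supported in $\partial Q^-$. Since $|\partial Q^\circ|=4r\ell+4r^2$, this covariance is at most
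$$C(K\ell)^{C}\exp\{4\kappa r\ell-c_1(K-1)\ell/2\}.$$
Choose $K$ with $c_1(K-1)/2\ge4\kappa r+2$. ∎

The next proposition is the central step. It shows that a single spatial average certifies that a measure in equilibrium is close to $\mu$ in total variation on a macroscopic set.

**Proposition 4.3.** *For every $b\ge1$ there are a bounded local function $G\ge0$ with $\mu(G)\le1$ and integers $t,k_0$ with the following property. Let $k\ge k_0$, let $\Delta$ be a rectangle with sides at most $bk$, and put*
$$\Lambda=\Delta^k,\qquad E_\Lambda=\Big\{\sum_{x\in\Lambda}G_x>4|\Lambda|\Big\}.$$
*Then every $\nu$ in equilibrium in $\Lambda$ satisfies*
$$\|\nu-\mu\|_\Delta\le t\,\nu(E_\Lambda)+t\,\mu(E_\Lambda)+e^{-ak/5}. \tag{4.1}$$

*Proof.* Put $\varepsilon=a/(66\kappa r(b+2)^2)$ and choose $t$ with $(1-K^{-2})^t\le\varepsilon$. Let $Q_i$ be the square of side $K^i$ centered at the origin, and define
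$$G=\frac t\varepsilon\sum_{i=i_0+1}^{i_0+t}|Q_i|\,g_{Q_i}.$$
By Lemma 4.2, we can fix $i_0$ so large that $\mu(G)\le1$ and $Q_i^\circ\subseteq Q_i^-$ for all these $i$.

*Step 1: a coupling with few disagreements.* For large $k$, disjoint squares of side $K^{i_0+t}$ inside $\Lambda$ cover all but $\varepsilon|\Lambda|$ of its sites. They form the first generation. Divide each square $Q$ of a generation into $K^2$ equal squares. Those other than $Q^\circ$ form the next generation. After $t$ generations, the central squares $Q^\circ$ cover all but $2\varepsilon|\Lambda|$ sites.

Start with independent $\sigma\sim\nu$ and $\sigma'\sim\mu$, and treat the generations in order. For each square $Q$ of the current generation, resample $Q^-$ in the two configurations from $\mu^\sigma_{Q^-}$ and $\mu^{\sigma'}_{Q^-}$. Use a maximal coupling on $Q^\circ$, independently for different squares.

The sets $Q^-$ are at distance greater than $r$ from each other, so the marginal laws remain $\nu$ and $\mu$. Later generations do not touch $Q^\circ$. Call $Q$ a failure if the new configurations differ on $Q^\circ$. Given the current pair, failures are independent and have probabilities at most $g_Q(\sigma)+g_Q(\sigma')$.

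Suppose that neither current configuration lies in $E_\Lambda$. Then the definition of $G$ gives, for the sum over the current generation,
$$\sum_Q|Q|\{g_Q(\sigma)+g_Q(\sigma')\}\le8\varepsilon|\Lambda|/t.$$
The squares have bounded size. By Hoeffding's inequality, the failures of this generation have total area at most $9\varepsilon|\Lambda|/t$, except with conditional probability $e^{-c|\Lambda|}$. Hence the final configurations differ at no more than $11\varepsilon|\Lambda|$ sites of $\Lambda$, except with probability
$$t\{\nu(E_\Lambda)+\mu(E_\Lambda)+e^{-c|\Lambda|}\}. \tag{4.2}$$

*Step 2: a good ring.* Let $g:\Omega\to[0,1]$ be $\mathcal F(\Delta)$-measurable. For the integers $s\in[k/2,k-r]$, put $M_s=P_{\Delta^s}g-\mu(g)$. Let $u_s$ be the function from Lemma 4.1 with $D=\Delta^s$.

There are at least $k/3$ such $s$. The rings $\partial(\Delta^s)$ lie in $\Lambda$, and each site belongs to at most $r$ of them. Also $|\Lambda|\le(b+2)^2k^2$. So, outside the exceptional event of Step 1, some ring contains at most
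$$33r\varepsilon(b+2)^2k=ak/(2\kappa)$$
disagreements.

By Markov's inequality, $u_s(\sigma')\le e^{-2as}\le e^{-ak}$ for all these $s$, except with probability $ke^{-ak/2}$. For the ring just found we then have $u_s(\sigma)\le e^{-ak/2}$, and so $|M_s(\sigma)|\le e^{-ak/4}$.

*Step 3: stopping.* Let $E_s$ be the event that $s$ is the largest index in the range with $|M_s|\le e^{-ak/4}$. These events are disjoint, and $E_s$ depends only on coordinates outside $\Delta^s$. Therefore
$$|\nu((g-\mu(g))1_{E_s})|=|\nu(M_s1_{E_s})|\le e^{-ak/4}\nu(E_s).$$
By Step 2, the complement of $\bigcup_sE_s$ has $\nu$-probability at most (4.2) plus $ke^{-ak/2}$. Summing over $s$ gives (4.1) for large $k$. ∎

*Proof of Theorem 2.2.* Take $G$ from Proposition 4.3 with $b=1$, and let $\nu$ be a phase with $\nu(G)<4$. Let $\Delta$ run through squares which exhaust $\mathbb Z^2$, with $k$ equal to the side of $\Delta$. By the ergodic theorem, $\nu(E_\Lambda)$ and $\mu(E_\Lambda)$ tend to zero. Now (4.1) gives $\nu=\mu$. ∎

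Assume now statement 1 of Theorem 2.1, so that $\mathcal G=\{\mu\}$. Lemma A.1 bounds both probabilities in (4.1) by $e^{-c|\Lambda|}$. Taking $b=2^{13}$, we obtain for all large $k$
$$\|\nu-\mu\|_\Delta\le e^{-ak/6}, \tag{4.3}$$
whenever $\Delta$ is a rectangle with sides at most $2^{13}k$ and $\nu$ is in equilibrium in $\Delta^k$.

This estimate stays at a macroscopic distance from the boundary, whereas (1.4) requires cuts which reach it. A *bar* of length $\ell$ is a horizontal or vertical rectangle $\Gamma$ of length $\ell$ and thickness $r$. Its *hull* $\widehat\Gamma$ has the same length and is thicker by $\lceil\ell^{9/10}\rceil$ on both sides.

Let $q(L)$ be the infimum of $1-\|\nu-\nu'\|_\Gamma$ over all bars $\Gamma$ of length at most $L$ and all $\nu,\nu'$ in equilibrium in $\widehat\Gamma$.

**Lemma 4.4.** *Under statement 1 of Theorem 2.1, $\ln(1/q(L))=o(\ln L)$.*

*Proof.* Let $\ell$ be large, $w=\lceil\ell^{9/10}\rceil$ and $m=\lfloor\ell^{2/5}\rfloor$. We treat horizontal bars, the vertical case being the same. Put
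$$\Gamma=[1,\ell]\times[0,r-1],\qquad\Gamma_0=[m+1,\ell-m]\times[0,r-1].$$
We first show that, uniformly over all $\nu$ in equilibrium in $\widehat\Gamma$,
$$\|\nu-\mu\|_{\Gamma_0}\to0\quad\text{as }\ell\to\infty. \tag{4.4}$$
Define
$$\varphi(i)=\lfloor\min(i,\ell+1-i,w)/2\rfloor,\qquad D=\{(i,j):1\le i\le\ell,\ |j|\le\varphi(i)\}\subseteq\widehat\Gamma.$$
We will couple $\nu$ and $\mu$ on all but $C\ell^{3/10}$ sites of $\partial D$.

Partition $[1,\ell]$ into at most $2\ell^{1/10}$ intervals of length at most $w$. Split each interval $U$ with $|U|>\ell^{1/10}$ into two end intervals of length $e=\lfloor|U|/2^{10}\rfloor$ and the remaining *core* $U'$. Repeat this with the end intervals.

In each generation the lengths shrink by a factor of at least $2^{10}$, while the number of intervals at most doubles. So each initial interval leaves at most $2\ell^{1/10}$ unsplit intervals. Consequently, the cores cover all but $4\ell^{3/10}$ points of $[1,\ell]$.

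Attach to each core the box
$$\Delta_U=U'\times\big[\min\nolimits_{U'}\varphi,\ \max\nolimits_{U'}\varphi+2r\big]$$
and its mirror image in the horizontal axis. A site $(i,j)\in\partial D$ with $1\le i\le\ell$ satisfies $\varphi(i)<|j|\le\varphi(i)+2r$. Hence the boxes contain all but $C\ell^{3/10}$ sites of $\partial D$.

Put $k=\lfloor e/4\rfloor$, so that $k\ge c\ell^{1/10}$. The sides of $\Delta_U$ are at most $|U|+2r\le2^{13}k$. Since $\varphi\ge\lfloor e/2\rfloor$ on $U'$, we also have
$$(\Delta_U)^k\subseteq U\times[1,w].$$

Reveal the boxes one by one, in the order of the generations. The $k$-neighborhood of each box lies in $\widehat\Gamma$ and avoids all earlier boxes. So (4.3) applies to the conditional law of this box, both under $\nu$ and under $\mu$. There are at most $2\ell$ boxes. Successive maximal couplings therefore produce $\sigma\sim\nu$ and $\sigma'\sim\mu$ which agree on all boxes, except with probability $4\ell\exp(-c\ell^{1/10})$.

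For $s=\lfloor m/4\rfloor$ we have $\Gamma_0^s\subseteq D$ and $\ell\le s^3$. Let $g:\Omega\to[0,1]$ be $\mathcal F(\Gamma_0)$-measurable, and take $u$ from Lemma 4.1. When the coupling succeeds, $u(\sigma)\le\exp(C\ell^{3/10})u(\sigma')$. Since $\nu(g)=\nu(P_Dg)$, it follows that
$$|\nu(g)-\mu(g)|\le4\ell\exp(-c\ell^{1/10})+\exp(C\ell^{3/10}-3as/2).$$
As $s$ is of order $\ell^{2/5}$, this proves (4.4).

Hence there is an $\ell_1$ such that for $\ell\ge\ell_1$, any two measures in equilibrium in $\widehat\Gamma$ can be coupled to agree on $\Gamma_0$ with probability at least $1/2$. The rest of $\Gamma$ consists of two bars of length $m$. Their hulls lie in $\widehat\Gamma$, are disjoint and avoid $\Gamma_0$. Coupling them next, we get agreement on $\Gamma$ with probability at least $q(\ell^{2/5})^2/2$.

The nondecreasing function $\psi=\ln(2/q)$ is finite by (1.3), and we have shown that
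$$\psi(L)\le\max\{\psi(\ell_1),\,2\psi(L^{2/5})\}\qquad(L\ge\ell_1).$$
Iteration gives $\psi(L)\le C(\ln L)^{\ln2/\ln(5/2)}=o(\ln L)$. ∎

Let $W(R)$ denote the largest Hamming transport distance between $\mu_R^\tau$ and $\mu_R^{\tau'}$ when $\tau,\tau'$ differ at one site. Here the transport distance is the infimum, over all couplings, of the expected number of disagreements in $R$. We bound $W(R)$ by repeated attempts to cut off the changed site, in the spirit of Martinelli et al. (1994) and Alexander (1998).

*Proof of Theorem 2.1.* Assume statement 1. Let $R$ be a rectangle, and let $\tau,\tau'$ differ only at $y\notin R$. For large $L=4^j$, put $w=\lceil(5L)^{9/10}\rceil$ and consider the frames
$$B(y,s+r)\setminus B(y,s),\qquad s\in\{L,L+3w,L+6w,\dots\},\quad s\le2L.$$
Split each frame into two horizontal bars, which include the corners, and two vertical bars. Their lengths are at most $5L$.

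Enlarge the row range of each horizontal bar, and the column range of each vertical bar, by $w$ in both directions. Keep the frame if each of these four ranges is either contained in, or disjoint from, the corresponding range of $R$. The enlarged ranges of distinct parallel bars are disjoint. So at most four frames are discarded, and at least $cL^{1/10}$ remain.

Each remaining frame meets $R$ in at most four bars, whose hulls lie in $R$. Reveal these bars under $\mu_R^\tau$ and $\mu_R^{\tau'}$ with successive maximal couplings. Proceed outwards through all large scales $L$, and take the horizontal bars of each frame first. With this order, the hull of a bar avoids all bars revealed before it.

By Lemma 4.4, the two configurations agree on a frame with conditional probability at least $q(5L)^4\ge L^{-1/20}$. After the first agreement, the conditional laws beyond that frame coincide, and we couple them identically. Thus a disagreement outside $B(y,3L)$ has probability at most $\exp(-cL^{1/20})$. Summing over the scales gives $\sup_RW(R)<\infty$. Lemma A.2 yields statement 2.

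Conversely, assume (1.4). For bounded local $f$, the oscillation of $P_{B(0,n)}f$ is $O(ne^{-cn})$. So the Gibbs measure $\mu$ is unique, and $P_{B(0,n)}f\to\mu(f)$ uniformly.

If $R$ has sides at most $2s+1$, a maximal coupling on $R\setminus B(y,k)$ gives
$$W(R)\le(2k+1)^2+C(2s+1)^2e^{-ck}.$$
With $k$ a large multiple of $\ln s$, this is $O((\ln s)^2)$. Hence the hypothesis (A.1) of Lemma A.2 holds for some $s$.

Integrate (A.2) with respect to $\mu$, and let $R=B(0,n)$ grow. This gives the variance inequality (A.3). By Lemma A.3, $\rho(k)$ decays exponentially, which implies Condition 1.2.

Finally, (A.1) is a strict inequality which involves only rectangles of bounded size. For these, $W(R)$ depends continuously on $\Phi$ in the uniform norm. So (A.1), and with it (1.4), persists under small perturbations. ∎

For Theorem 2.3 we use a smoothed volume of the region occupied by other phases. Bodineau and Martinelli (2002) use a droplet volume as a test function in the Ising model. Theorem 2.2 makes such a function available in general. The iteration over levels goes back to Gromov and Milman (1983).

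*Proof of Theorem 2.3.* The first assertion is part of Theorem 2.1. Suppose now that $\alpha(k)<1/4$ for some $k$. By Lemma A.4, $\mu$ satisfies (A.3) with some constant $\gamma$. By Lemma A.3 it satisfies Condition 1.2. Being mixing, it is a phase. In view of Theorem 2.1, it remains to exclude a second phase $\nu_*$.

Take $G$ from Theorem 2.2, with support $I$, and put $C_G=|I|\,\|G\|_\infty$. Let $\bar G_n$ be the average of $G_x$ over $x\in B(0,n)$. A change at the site $y$ alters $\bar G_n$ by at most
$$e_n(y)=\|G\|_\infty\frac{|B(0,n)\cap(y-I)|}{|B(0,n)|},\qquad\text{where }\sum_ye_n(y)=C_G.$$
Let $\chi(z)=\min(1,\max(0,z))$. For large $n$ we have $e_n<1/2$. A change at one site can then alter $\chi(\bar G_n-2)$ only if
$$Y_n=1\{3/2<\bar G_n<7/2\}$$
equals one.

By Theorem 2.2 and the ergodic theorem, $\nu(Y_n)\to0$ for every phase, and hence for every $\nu\in\mathcal G$. The functions $\nu\mapsto\nu(Y_n)$ are continuous and uniformly bounded on the compact set $\mathcal G$. So they tend to zero weakly in $C(\mathcal G)$.

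Fix $\eta>0$. Mazur's lemma provides finitely many convex weights $p_n$, supported on arbitrarily large $n$, such that $Y=\sum_np_nY_n$ satisfies $\nu(Y)\le\eta$ for all $\nu\in\mathcal G$. Put $F=\sum_np_n\chi(\bar G_n-2)$. Taking the indices large enough, we also have $\mu(F)\le1/8$ and $\nu_*(F)\ge3/4$.

Let $\Lambda$ be a square of large side $L$, and put $V=\sum_{x\in\Lambda}F_x$. A change at $y$ alters $V$ by at most
$$D_y=\sum_{x\in\Lambda}\sum_np_n(Y_n)_x\,e_n(y-x).$$
We have $D_y\le C_G$ and $\sum_yD_y=C_G\sum_{x\in\Lambda}Y_x$. Thus $\sum_yD_y^2\le C_G^2L^2$ everywhere. By Lemma A.1, $\sum_yD_y^2\le2\eta C_G^2L^2$ outside an event of $\mu$-probability $\omega\le e^{-c(\eta)L^2}$.

Write $p(z)=\mu(V\ge z)$ and $h=C_GL\sqrt{4e\gamma\eta}$, and take $L$ so large that $h\ge C_G$. For $z\ge L^2/4$, Markov's inequality gives $\mu(V\le z)\ge1/2$. So $f=\chi((V-z)/h)$ satisfies
$$\operatorname{Var}_\mu(f)\ge p(z+h)/2,\qquad|f-P_yf|\le h^{-1}D_y\,1\{V\ge z-h\}.$$
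Inserting this into (A.3) gives
$$p(z+h)\le e^{-1}\{p(z-h)+\omega/(2\eta)\}.$$
Iterating from the level $L^2/4$, we obtain
$$p(L^2/2)\le\exp\{1-c'L/\sqrt\eta\}+\omega/\eta, \tag{4.5}$$
where $c'>0$ does not depend on $\eta$.

On the other hand, $\nu_*(V\ge L^2/2)\ge1/2$. For large $L$, the function $V$ is supported in a square $\Lambda'$ with $|\partial\Lambda'|\le5rL$. So (1.2) gives $p(L^2/2)\ge e^{-5\kappa rL}/2$. This contradicts (4.5) if we first choose $\eta$ small and then $L$ large.

The last assertion of the theorem follows because $\alpha(k)\to0$ implies that $\mu$ is mixing. ∎

*Proof of Corollary 2.4.* The law $\mu$ of the factor $Z$ is a phase. Truncating the coding radius below $\operatorname{dist}(I,J)/2$ makes the values on $I$ and $J$ independent. It changes them with probability at most $C(|I|+|J|)e^{-c\operatorname{dist}(I,J)}$. Hence Condition 1.2 holds.

Uniqueness follows as in van den Berg and Steif (1999). If $\nu$ is another phase, choose a local $g$ with values in $[0,1]$ and a number $z$ with $\mu(g)<z<\nu(g)$. Replace $g(Z)$ by one whenever a coding radius on the support of $g$ exceeds $k$. This gives a local function of $\xi$ which dominates $g(Z)$, and its mean is below $z$ for large $k$.

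Apply Hoeffding's inequality on the residue classes of a sparse sublattice. It shows that the average of $g_x$ over a square of side $L$ exceeds $z$ with $\mu$-probability at most $Ce^{-cL^2}$. The $\nu$-probability of this event tends to one, so by (1.2) its $\mu$-probability is at least $e^{-CL}$. This is a contradiction, and Theorem 2.1 applies. ∎

## Appendix A Exponential and variance inequalities

**Lemma A.1.** *Let $g$ be bounded and local, $m=\max_{\nu\in\mathcal G}\nu(g)$ and $\eta>0$. There is a $c>0$ such that for every rectangle $\Lambda$ with sufficiently large sides and every $\nu$ in equilibrium in $\Lambda$,*
$$\nu\Big(\sum_{x\in\Lambda}g_x>(m+\eta)|\Lambda|\Big)\le e^{-c|\Lambda|}.$$

*Proof.* We may assume $0\le g\le1$. We claim that for all large squares $Q$ and all $\tau$,
$$\mu_Q^\tau\Big(\sum_{x\in Q}g_x\Big)\le(m+\eta/3)|Q|.$$
Otherwise, take a sequence of counterexamples with growing sides, and average each $\mu_Q^\tau$ over the translations by $-x$, $x\in Q$. By (1.3), the marginals of these averages on a fixed finite set have uniformly bounded densities, up to a part of vanishing mass. So a subsequence converges on bounded local functions. The limit lies in $\mathcal G$ and gives $g$ a mean of at least $m+\eta/3$, which is impossible.

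Pack $\Lambda$ with translates of $Q$ at mutual distance greater than $r$. If $Q$ and then $\Lambda$ are large enough, all but $\eta|\Lambda|/3$ of the terms $g_x$ have both $x$ and their support in one of these squares. Given the coordinates outside the squares, the sums of these terms over the individual squares are independent. Hoeffding's inequality finishes the proof. ∎

The next lemma is a form of the finite-size criterion of Dobrushin and Shlosman (1985) and of its dynamical consequence in Aizenman and Holley (1987).

**Lemma A.2.** *Let $\mathcal R$ be a family of rectangles which is closed under taking subrectangles. Suppose that for some $s$ and $w$,*
$$W(R)<w\le\frac{|B(0,s)|}{2|\partial B(0,s)|}\quad\text{for all $R\in\mathcal R$ with sides at most }2s+1. \tag{A.1}$$
*Then (1.4) holds uniformly on $\mathcal R$. Moreover, there is a $\gamma$ such that for all $R\in\mathcal R$, all $\tau$ and all bounded $f$,*
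$$\operatorname{Var}_{\mu_R^\tau}(f)\le\gamma\sum_{x\in R}\mu_R^\tau\big((f-P_xf)^2\big). \tag{A.2}$$

The right-hand side of (A.1) grows linearly in $s$. So the hypothesis holds whenever $W$ is bounded on $\mathcal R$.

*Proof.* Write $v=|B(0,s)|$, $v'=|\partial B(0,s)|$ and $n=|R^s|$. Put
$$B_z=B(z,s)\cap R,\qquad\Pi=\frac1n\sum_{z\in R^s}P_{B_z}.$$
Let $\delta_yf$ be the oscillation of $f$ in the coordinate $y$. Then $\delta_yP_{B_z}f=0$ for $y\in B_z$, and otherwise
$$\delta_yP_{B_z}f\le\delta_yf+w\,1\{y\in\partial B_z\}\max_{x\in B_z}\delta_xf.$$
Define $\theta$ by $e^{\theta(2s+r)}=3/2$, and let $N(f)=\max_{x\in R}e^{\theta\operatorname{dist}(x,\Delta)}\delta_xf$. A site of $R$ lies in $v$ of the blocks and in the boundary of at most $v'$ of them. Therefore
$$N(\Pi f)\le\Big(1-\frac vn+\frac{3wv'}{2n}\Big)N(f)\le\Big(1-\frac v{4n}\Big)N(f).$$
Since $P_R\Pi=P_R$, the functions $\Pi^jf$ converge uniformly to $P_Rf$ at this geometric rate. For $y\notin R$, we find in the same way that
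$$\delta_y\Pi f\le\delta_yf+\frac{3w(v+v')}{2n}\,e^{-\theta\operatorname{dist}(y,\Delta)}N(f).$$
If $f$ is the indicator of an event in $\mathcal F(\Delta)$, then $N(f)\le1$ and $\delta_yf=0$. Summing over the iterations gives
$$\delta_yP_Rf\le6w(1+v'/v)e^{-\theta\operatorname{dist}(y,\Delta)},$$
which is (1.4).

The operator $\Pi$ is an average of orthogonal projections in $L^2(\mu_R^\tau)$. The geometric convergence and the spectral theorem give
$$\operatorname{Var}_{\mu_R^\tau}(f)\le\frac4v\sum_z\mu_R^\tau\big((f-P_{B_z}f)^2\big).$$
By (1.3), the conditional law in a block is comparable to a product measure, with constants depending only on $\kappa$ and $v$. The Efron–Stein inequality in each block now yields (A.2). ∎

For a Gibbs measure $\mu$, write $\|\cdot\|$ for the norm of $L^2(\mu)$. We consider the inequality
$$\operatorname{Var}_\mu(f)\le\gamma\,\mathcal E(f),\qquad\mathcal E(f)=\sum_x\|f-P_xf\|^2, \tag{A.3}$$
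for all bounded local $f$. The following proof applies the detectability argument of Aharonov et al. (2011) and Anshu et al. (2016) to the conclique sampler.

**Lemma A.3.** *If (A.3) holds, then $\rho(k)$ decays exponentially.*

*Proof.* Divide $\mathbb Z^2$ into its $m=(r+1)^2$ residue classes modulo $r+1$. The projections $P_x$ within one class commute. Let $T$ apply all of them, class after class.

Let $f$ be bounded, local and centered. Only the sites $x_1,\dots,x_n$ of a large box are relevant for $Tf$ and $\mathcal E(Tf)$. List them in the order of updating, and put $f_0=f$ and $f_j=P_{x_j}f_{j-1}$.

The quantity $\|(1-P_{x_i})f_j\|$ vanishes for $j=i$. At a later step $j$ it does not increase if $\operatorname{dist}(x_i,x_j)>r$. Otherwise it increases by at most $\|f_j-f_{j-1}\|$. With $D=(2r+1)^2$, the Cauchy–Schwarz inequality gives
$$\|Tf\|^2\le\gamma\,\mathcal E(Tf)\le\gamma D^2\sum_j\|f_j-f_{j-1}\|^2=\gamma D^2\big(\|f\|^2-\|Tf\|^2\big).$$
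Hence $\|Tf\|\le\vartheta\|f\|$ for a fixed $\vartheta<1$.

Let $g$ be bounded and local, with support at distance at least $k$ from that of $f$. The update of one class acts only through the sites in the current support, and it enlarges this support by at most $r$. It preserves the inner product with $g$ as long as the two supports are disjoint. So, for $j=\lfloor k/(mr)\rfloor$,
$$|\mu(fg)|=|\mu(g\,T^jf)|\le\vartheta^j\|f\|\,\|g\|.\qquad∎$$

**Lemma A.4.** *Let $\mu$ be a stationary and mixing Gibbs measure with $\alpha(k)<1/4$ for some $k$. Then (A.3) holds.*

*Proof.* We first show that $\rho(k)<1$, following Bradley (1993). Take bounded, local, standardized $f,g$ with correlation $c$ and with supports at distance at least $k$. By mixing, sufficiently distant translates of the pair $(f,g)$ are arbitrarily close in law to independent copies.

The central limit theorem therefore gives normalized sums of translates which converge in law to a standard normal pair with correlation $c$. The supports of the two sums remain at distance at least $k$. The events that the sums are positive show that $\alpha(k)\ge\arcsin(c)/(2\pi)$. Hence $\rho(k)\le\sin(2\pi\alpha(k))<1$.

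Let $I$ consist of the rows whose index modulo $2(k+r)$ lies in $[0,r-1]$, and let $J=I+(0,k+r)$. These sets are at distance $k+1$. Denote the conditional expectations given $\mathcal F(I)$ and $\mathcal F(J)$ by $E_I$ and $E_J$. On centered functions, the sum of these projections has norm at most $1+\rho(k)$. Thus
$$(1-\rho(k))\operatorname{Var}_\mu(f)\le\|f-E_If\|^2+\|f-E_Jf\|^2. \tag{A.4}$$

Let $\mathcal R$ consist of the rectangles of height at most $h=2k+r$. In such a rectangle, reveal groups of $r$ columns, moving away from the changed boundary site in both directions. By (1.3), each group can be coupled to agree with conditional probability at least $e^{-\kappa rh}$. Beyond the first agreement on each side, the coupling can be taken to be identical. So $W$ is bounded on $\mathcal R$, and Lemma A.2 applies.

The set $\Lambda_n=B(0,n)\setminus I$ is a union of rectangles $R_j\in\mathcal R$ at mutual distance greater than $r$. Their projections commute, so (A.2) gives
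$$\|f-P_{\Lambda_n}f\|^2\le\sum_j\|f-P_{R_j}f\|^2\le C\,\mathcal E(f).$$
For large $n$, the function $P_{\Lambda_n}f$ depends only on $I$ and on a bounded number of sites at the ends of those $R_j$ which meet the support of $f$. By (1.4) on $\mathcal R$, its oscillation in the latter sites tends to zero. Hence $\|f-E_If\|^2\le C\,\mathcal E(f)$. The same holds for $J$, and (A.4) gives (A.3). ∎

## Appendix B The question of dimension

We show that Theorems 2.1 to 2.3 fail on $\mathbb Z^3$, with rectangles replaced by boxes.

For Theorem 2.2, take non-interacting horizontal layers of the planar Ising model at low temperature. The product $\mu$ of the plus phases satisfies Condition 1.2 by the planar Peierls argument. Now put each layer into the minus phase independently with probability $p>0$. This gives an ergodic Gibbs measure different from $\mu$, and it converges to $\mu$ as $p\to0$.

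For Theorems 2.1 and 2.3 we use a phase transition on the boundary, a mechanism known from Shlosman (1986). Attach three signs $\xi_x,J_x^1,J_x^2$ to each site, and take the energy
$$-\beta\sum_x\sum_{i=1}^2\zeta_x^i,\qquad\zeta_x^i=J_x^i\,\xi_{x+e_3}\,\xi_{x+e_3+e_i}.$$
Under any Gibbs measure, the $\zeta_x^i$ are conditionally i.i.d. given $\xi$, with mean $\tanh\beta$. Flipping one $\xi_x$ together with the four signs $J$ coupled to it preserves the energy. Hence $\xi$ is i.i.d. and uniform. So the Gibbs measure is unique, and $\alpha(2)=0$.

Now set all signs $J$ outside the cube $[1,n]^3$ equal to one. Then the $\xi_x$ in the bottom layer of the cube form a planar Ising model at inverse temperature $\beta$. Let $\beta>\beta_c$, and switch the $4n$ lateral boundary values of this layer from plus to minus. This changes the law at the center of the layer by an amount bounded away from zero. Under (1.4), the change would be $O(ne^{-cn/2})$.
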